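# AN EXACT SPATIAL REALIZATION OF SOME SYMMETRIC LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Pang formulated multi-commodity spatial equilibrium models as linear complementarity problems with matrix $P^TAP$, where $P$ is block diagonal, and solved them by a hybrid block overrelaxation method. We ask which problems of this form, with $A$ symmetric positive definite and positive costs, are spatial. By this we mean that, on bounded sets of data, the price map is the restriction of that of a finite transshipment model to an invariant subspace. We show that this holds if and only if row operations and positive column scalings can make all entries of $P$ algebraic numbers. The model can then be chosen with one commodity per block and with proportional regional slope matrices, so that every run of the hybrid method lifts to a run on the model. For rational data the slope matrices can be made identical. The main tool is a finitely supported substitute for the Gaussian distribution. No upper bound on the number of regions is given.

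Key Words. Spatial equilibrium, Transshipment, Linear complementarity, Successive overrelaxation, Universality, Isotonic regression.

## 1. INTRODUCTION

In [10], Pang brought the multi-commodity transportation and transshipment models into a single complementarity format, with matrix $P^TAP$. He solved it by combining the block overrelaxation scheme of [4] with the single-commodity pivoting algorithm of [11]. In the models, the blocks of $P$ are incidence matrices and the blocks of $A$ are diagonal. His principal convergence result [10, Theorem 5] uses neither property.

Our purpose is to determine how much more general the format is than the models. One might expect a wide gap, since a commodity is governed by a totally unimodular matrix, whereas a general block can describe any polyhedron. We shall show that, for symmetric positive definite $A$ and in the sense of invariant subspaces, the gap is purely arithmetic. A problem is contained in a finite transshipment model exactly when $P$ is algebraic up to row operations and column scalings. Each block then becomes a single commodity, and the solutions, objective values and hybrid iterates are all preserved. This covers every real symmetric positive definite linear complementarity problem, under every partition into blocks.

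The closest results on networks that we know concern linear programs. Itai [8] reduced these to two-commodity flows, and De Loera and Onn [5] reduced them to three-way transportation problems. Those reductions have polynomial size, which we do not claim for ours. They rely on constraints shared by several commodities, which the spatial models lack, and they are not designed to preserve a block decomposition or the iterates of a method.

Our starting point is classical: orthogonal projections become conditional expectations on a Gaussian space [9]. This suggests a model with a continuum of regions, distributed so that the center of mass on each line is the point nearest the origin. Requiring this in all directions forces spherical symmetry [6]. We need finitely many regions and finitely many prescribed directions. If the reflections along these directions generate a finite group, an orbit will do. In general the group is infinite, and the construction of the regions is the main work of the paper.

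## 2. THE TWO CLASSES OF PROBLEMS

The general problem is (3.8) of [10]:

$$w=r+P^T(s+APz)\ge0,\qquad z\ge0,\qquad w^Tz=0. \tag{2.1}$$

Here $P=\operatorname{diag}(P_1,\dots,P_m)$ is a real matrix with $d$ rows, $A=(A_{ik})$ is symmetric positive definite, and $r>0$. We assume throughout that no column of $P$ is zero or a positive multiple of another. The solutions are the minimizers over $z\ge0$ of

$$f(z)=r^Tz+s^TPz+\tfrac12\|Pz\|_A^2 ,\qquad \|y\|_A^2=y^TAy.$$

They exist, and they share one *price vector* $p(r,s)=s+APz$. This vector is the projection of $s$ on $\{p:r+P^Tp\ge0\}$ in the norm defined by $A^{-1}$.

The *hybrid method* starts from $z^0\ge0$, with a parameter $0<\bar\omega<2$, and visits the blocks cyclically. At block $i$ it takes a solution $z_i^{k+1/2}$ of the $i$-th block of conditions in (2.1), with the other blocks held at their current values. It then sets

$$z_i^{k+1}=z_i^k+\omega\,(z_i^{k+1/2}-z_i^k),$$

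where $\omega\le\bar\omega$ is the largest step that keeps this vector nonnegative. Any sequence so obtained is a *run*.

A *transshipment model* is the following special case, whose matrices and variables we mark with hats. There are $n$ regions. Each block $\hat P_i$ is the incidence matrix of the complete digraph on them, the arc $(\alpha,\beta)$ having $+1$ at $\alpha$ and $-1$ at $\beta$. Each region has a symmetric positive definite slope matrix $B_\alpha$, indexed by commodities, and

$$(\hat A\hat y)_{\alpha i}=\sum_k(B_\alpha)_{ik}\,\hat y_{\alpha k}.$$

A vector $c>0$ of transportation costs takes the place of $r$.

**Definition.** The pair $(P,A)$ is *spatial* if there are a transshipment model, with any number of commodities, and an injective linear map $J$ with the following property. For each $r>0$ and each bounded set $S\subset\mathbb R^d$, there is a $c>0$ such that

$$\hat p(c,Js)=J\,p(r,s)\qquad\text{for all } s\in S. \tag{2.2}$$

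Bounded sets appear because unwanted arcs of a complete digraph must be closed by finite costs.

**Definition.** The matrix $P$ is of *algebraic type* if $UP\Delta$ has algebraic entries for some real nonsingular $U$ and some positive diagonal $\Delta$.

Rational matrices are of algebraic type. So are all real matrices with independent columns.

## 3. AN ARITHMETIC OBSTRUCTION

A *derivation* is an additive map $\delta:\mathbb R\to\mathbb R$ with $\delta(ab)=a\,\delta b+b\,\delta a$. We use the standard fact that a real number is algebraic if and only if every derivation annihilates it. Derivations act on matrices entrywise.

**Proposition 1.** If $(P,A)$ is spatial, then $P$ is of algebraic type.

*Proof.* Put $L=\hat A^{-1}JA$. The matrix $G=J^TL$ is nonsingular, being a product of two positive definite matrices.

Let $v$ be column $j$ of $P$. Choose $p^0$ with $v^Tp^0=-1$ and put $r_j=1$. Take the other entries of $r$ so large that the other inequalities in $r+P^Tp\ge0$ are strict on a bounded neighborhood $S_0$ of $p^0$ in the hyperplane $v^Tp=-1$. Then

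$$p(r,s)=s\quad(s\in S_0),\qquad p(r,p^0-Av)=p^0 .$$

Choose $c$ for the set $S_0\cup\{p^0-Av\}$, and let $\hat z$ be an equilibrium flow for the intercept $J(p^0-Av)$. By (2.2), $\hat P\hat z=Lv\ne0$.

If $\hat z_e>0$, the affine function $c_e+(\hat P^TJp)_e$ is nonnegative on $S_0$ and zero at $p^0$. It therefore vanishes on the hyperplane, so column $e$ of $J^T\hat P$ equals $c_ev$. Summing with the weights $\hat z_e$ gives $Gv=(c^T\hat z)v$, where $c^T\hat z>0$.

Let $\delta$ be a derivation. Since $\hat P$ is integral,

$$(\delta J)^TLv=\delta(J^T\hat P)\,\hat z=\sum_e\hat z_e\,\delta(c_ev)\in(c^T\hat z)\,\delta v+\mathbb Rv .$$

Hence the matrix $T=(\delta J)^TLG^{-1}$, which does not depend on $v$, satisfies

$$Tv-\delta v\in\mathbb Rv\qquad\text{for every column } v \text{ of } P. \tag{3.1}$$

The existence of such a $T$ is unaffected by column scaling. It is also unaffected by passing to $UP$, for which $(\delta U+UT)U^{-1}$ serves. After reordering columns, we may thus assume

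$$P=\begin{pmatrix}I&N\\0&0\end{pmatrix}.$$

As in [2], we may also scale so that $N_{kj}=\pm1$ on a spanning forest of the bipartite graph of nonzero entries of $N$.

By (3.1), the columns in the first group are eigenvectors of $T$, say with eigenvalues $\tau_k$. The remaining columns give $\delta N_{kj}=(\tau_k-\lambda_j)N_{kj}$ for some numbers $\lambda_j$. Thus $\tau_k=\lambda_j$ along the forest, and hence throughout each component of the graph. It follows that $\delta N=0$. Since $\delta$ was arbitrary, $N$ is algebraic. Q.E.D.

## 4. THE LOCATION OF THE REGIONS

Let $E$ be a Euclidean space, $\Lambda$ a lattice of full rank in $E$, and $V\subset\Lambda\setminus\{0\}$ a finite set spanning $E$. The inner product need not be rational on $\Lambda$. A *line* will mean an affine line parallel to a member of $V$. Fix a unit vector in each of these directions. We write $u_\ell$ for the one parallel to $\ell$, and $|\ell|$ for the distance of $\ell$ from the origin.

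A *mass* is a real function $\nu$, of either sign, on a coset of $\Lambda$. It is *finite* if its support is finite. Its *moments* are

$$\partial\nu(\ell)=\sum_{x\in\ell}\nu(x)\langle u_\ell,x\rangle ,$$

and it is *balanced* if $\partial\nu=0$. For $t\ge0$, a mass $\nu$ and a function $h$ on lines, put

$$\|\nu\|_t=\sum_x|\nu(x)|\exp(t|x|^{1/3}),\qquad \|h\|_t=\sum_\ell|h(\ell)|\exp(t|\ell|^{1/3}).$$

We consider only masses for which all these norms are finite. The largest value of $|x|$ or $|\ell|$ on a finite support is denoted by $\operatorname{rad}\nu$ or $\operatorname{rad}h$, with $\operatorname{rad}0=0$. Constants $C$ and $C_t$ may depend on $E$, $\Lambda$ and $V$, but never on the mass or its coset.

Each point lies on at most $|V|$ lines, and $|x|^{1/3}$ is subadditive. Hence

$$\|\partial\nu\|_t\le C\|\nu\|_{t+1},\qquad \|\varphi*\nu\|_t\le\|\varphi\|_t\|\nu\|_t . \tag{4.1}$$

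If $\varphi$ is balanced, expanding $\langle u_\ell,x+y\rangle$ gives

$$\partial(\varphi*\nu)(\ell)=\sum_y\varphi(y)\,\partial\nu(\ell-y),\qquad \|\partial(\varphi*\nu)\|_t\le\|\varphi\|_t\|\partial\nu\|_t . \tag{4.2}$$

We begin with balanced masses that need not be finite. The unit mass at $a$ is written $[a]$.

**Lemma 2.** There is a positive continuous function $g$ on $E$ such that, for every coset $\Gamma$ and all $t\ge0$:

(a) the restriction $g_\Gamma$ is balanced and $\|g_\Gamma\|_t\le C_t$;

(b) there are balanced masses $\varphi$ on $\Gamma$ and $\varphi'$ on $-\Gamma$, independent of $t$, with $\varphi*\varphi'=[0]$ and $\|\varphi\|_t,\|\varphi'\|_t\le C_t$.

*Proof.* Let $\Lambda^*=\{\lambda:\langle\lambda,\Lambda\rangle\subset2\pi\mathbb Z\}$. The *walls* $\{\theta:\langle v,\theta\rangle=2\pi j\}$, for $v\in V$ and $j\in\mathbb Z$, form a locally finite family invariant under $\Lambda^*$. Call a smooth function *admissible* if its normal derivative vanishes on every wall. (This is the first-order quasi-invariance condition of [3].) A radial function is admissible if its support meets only walls through its center.

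Put $\mathcal F\nu(\theta)=\sum_x\nu(x)e^{i\langle x,\theta\rangle}$. On the wall $v^\perp$, the normal derivative of $\mathcal F\nu$ is $i\sum_{\ell\parallel v}\partial\nu(\ell)e^{i\langle x_\ell,\theta\rangle}$, where $x_\ell$ is the point of $\ell$ in $v^\perp$. By uniqueness of Fourier transforms, $\nu$ is balanced whenever $\mathcal F\nu$ is admissible.

We use standard properties of the Gevrey class of order two [12, Chapter 1]. It contains the analytic functions and nonnegative radial bumps of arbitrarily small support. It is closed under products and under reciprocals of nonvanishing functions. The Fourier transforms of its compactly supported members, and the Fourier coefficients of its periodic members, are $O(\exp(-\epsilon|x|^{1/2}))$ for some $\epsilon>0$.

Write $\Gamma=a+\Lambda$, with $a$ in a fixed bounded set.

(a) Take such a bump $b$ at the origin, with support so small that $\psi=(b*b)\exp(-|\theta|^2)$ is admissible. Let $g$ be the Fourier transform of $\psi$. It is the convolution of a Gaussian with a nonzero nonnegative function, so it is positive. Its decay gives the bounds. By Poisson summation, $\mathcal Fg_\Gamma$ is a constant multiple of $\sum_{\lambda\in\Lambda^*}e^{i\langle a,\lambda\rangle}\psi(\theta-\lambda)$, which is admissible.

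(b) Adding finitely many admissible bumps gives an even admissible function $\chi\ge0$ that is positive on a fundamental domain of $\Lambda^*$. Define

$$\Theta(\theta)=\frac{\sum_{\lambda\in\Lambda^*}\lambda\,\chi(\theta-\lambda)}{\sum_{\lambda\in\Lambda^*}\chi(\theta-\lambda)} .$$

The components of $\Theta$ are admissible, and $\Theta(\theta)-\theta$ is odd, periodic and of Gevrey class two. Hence $i\langle a,\Theta(\theta)-\theta\rangle=\mathcal F\kappa(\theta)$ for a real mass $\kappa$ on $\Lambda$ with $\|\kappa\|_t\le C_t$. Using convolution exponentials, set

$$\varphi=[a]*\exp\kappa,\qquad \varphi'=[-a]*\exp(-\kappa).$$

Their transforms $e^{\pm i\langle a,\Theta\rangle}$ are admissible and have product one. The bounds follow from (4.1). Q.E.D.

The next lemma says that any finite mass can be balanced by adding a finite nonnegative mass. The estimates are needed for the induction.

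**Lemma 3.** For every finite mass $\nu$ on a coset $\Gamma$, there is a finite mass $\mu\ge0$ on $\Gamma$ with

$$\partial(\nu+\mu)=0,\qquad \operatorname{rad}\mu\le2\operatorname{rad}\partial\nu+C,\qquad \|\mu\|_0\le C\|\partial\nu\|_1 .$$

*Proof.* We use induction on $\dim E$. Thus the lemma may be assumed for $(W,\Lambda\cap W,V\cap W)$ whenever $W$ is a proper nonzero subspace spanned by members of $V$. There are finitely many such subspaces.

*Step 1: sweeping the moments inward.* We claim that there is a constant $R_0$ with the following property. For every finite mass $\nu$ on any coset, there is a finite $\mu\ge0$ on that coset such that, for all $t\ge1$,

$$\begin{aligned}&\operatorname{rad}\partial(\nu+\mu)\le R_0, &&\operatorname{rad}\mu\le2\operatorname{rad}\partial\nu,\\ &\|\partial(\nu+\mu)\|_t\le\|\partial\nu\|_t, &&\|\mu\|_{t/2}\le2\|\partial\nu\|_t .\end{aligned} \tag{4.3}$$

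In dimension one, take $\mu=0$. Otherwise, for a unit vector $\xi_0$, let $W$ be the span of $V\cap\xi_0^\perp$. There is an $\eta<1$ such that every line through $\xi_0$ with direction outside $W$ has $|\ell|<\eta$. Choose $\epsilon>0$ so small that

$$\epsilon^{1/3}+\max\left\{(\eta+4\epsilon)^{1/3},\ \tfrac12(1+4\epsilon)^{1/3}\right\}<(1-\epsilon)^{1/3}. \tag{4.4}$$

For all unit vectors $\xi$ near $\xi_0$, the projection of $\xi$ on $W$ has length less than $\epsilon$, and the lines through $\xi$ with direction outside $W$ still have $|\ell|<\eta$. By compactness, finitely many triples $(W,\eta,\epsilon)$ serve the whole unit sphere.

Suppose that $R=\operatorname{rad}\partial\nu>R_0$. Select a line at distance $R$ with nonzero moment. Let $R\xi$ be its point nearest the origin, and take a triple serving $\xi$. Since $\eta<1$, the direction of the selected line lies in $W$.

Put $Z=R\xi+W$, and let $q$ be the point of $Z$ nearest the origin. Then $|R\xi-q|<\epsilon R$. Let $h'$ be the restriction of $\partial\nu$ to the lines contained in $Z$. These lines satisfy $|\ell|^2=|q|^2+\operatorname{dist}(q,\ell)^2$. On the support of $h'$ we therefore have

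$$|\ell|\ge(1-\epsilon)R,\qquad \operatorname{dist}(q,\ell)<\epsilon R .$$

Translation by $-q$ carries $\Gamma\cap Z$ to a coset of $\Lambda\cap W$ in $W$. It preserves the moments in question, because $q\perp W$. Apply the induction hypothesis to the restriction of $\nu$ to $Z$. This gives a finite $\mu'\ge0$ on $\Gamma\cap Z$ that cancels $h'$, with

$$\|\mu'\|_0\le C\exp((\epsilon R)^{1/3})\,\|h'\|_0 .$$

For large $R_0$, its support lies within $3\epsilon R+C\le4\epsilon R$ of $R\xi$.

The other moments $h''$ of $\mu'$ lie on lines with direction outside $W$. These lines have $|\ell|\le(\eta+4\epsilon)R<R$. Consequently,

$$\begin{aligned}\|h'\|_t&\ge\|h'\|_0\exp\big(t((1-\epsilon)R)^{1/3}\big),\\ \|h''\|_t&\le CR\,\|\mu'\|_0\exp\big(t((\eta+4\epsilon)R)^{1/3}\big),\\ \|\mu'\|_{t/2}&\le\|\mu'\|_0\exp\big(\tfrac t2((1+4\epsilon)R)^{1/3}\big).\end{aligned}$$

By (4.4), a single sufficiently large $R_0$ ensures that $\|h''\|_t\le\frac12\|h'\|_t$ and $\|\mu'\|_{t/2}\le\|h'\|_t$ for all $t\ge1$.

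Replace $\nu$ by $\nu+\mu'$ and repeat. Only finitely many lines meeting $\Gamma$ lie within a given distance of the origin. A selected line never acquires a moment again, since new moments arise strictly inside the current radius. The process therefore stops. Each step lowers $\|\partial\nu\|_t$ by at least $\frac12\|h'\|_t\ge\frac12\|\mu'\|_{t/2}$, and $\operatorname{rad}\mu'\le2R$. Summation gives (4.3).

*Step 2: the lattice itself.* Let $\mathcal H(\Gamma)$ be the space of all $\partial\nu$ with $\nu$ finite on $\Gamma$ and $\operatorname{rad}\partial\nu\le R_0$. It is finite dimensional. Fix a linear right inverse $T$ of $\partial$ on $\mathcal H(\Lambda)$, taking values in the finite masses.

Given a finite $\nu$ on $\Lambda$, take $\mu$ from Step 1 and put $\nu'=T\partial(\nu+\mu)-\mu$. Then

$$\partial\nu'=\partial\nu,\qquad \|\nu'\|_3\le C\|\partial\nu\|_6 . \tag{4.5}$$

*Step 3: all cosets at once.* We claim that there is a constant $R_1$ such that every $h\in\mathcal H(\Gamma)$ can be written as

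$$h=\partial\zeta,\qquad \operatorname{rad}\zeta\le R_1,\qquad \|\zeta\|_0\le C\|h\|_0, \tag{4.6}$$

with $\zeta$ a mass on $\Gamma$.

Let $h=\partial\nu$, with $\nu$ finite and $\|h\|_0=1$. Take $\varphi,\varphi'$ from Lemma 2. By (4.2), the mass $\sigma=\varphi'*\nu$ on $\Lambda$ has $\|\partial\sigma\|_6\le C$. Write $\sigma=\sigma_1+\sigma_2$, with $\sigma_1$ finite and $\|\sigma_2\|_7\le1$. Then $\|\partial\sigma_1\|_6\le C$ by (4.1). Let $\sigma_1'$ be given by (4.5), and put $\tau=\varphi*(\sigma_1'+\sigma_2)$. This is a mass on $\Gamma$ with

$$\partial\tau=\partial(\varphi*\sigma)=h,\qquad \|\tau\|_3\le C .$$

Let $\tau_R$ be its restriction to $|x|\le R$. Then $\|h-\partial\tau_R\|_1\le C\exp(-R^{1/3})$. Fix a constant $R\ge R_0$ for which this is at most $\frac12$.

Applying Step 1 to $\nu-\tau_R$ gives a mass $\mu$ with $\operatorname{rad}\mu\le2R$ and $\|\mu\|_0\le1$. The remainder $h_1=h-\partial(\tau_R-\mu)$ lies in $\mathcal H(\Gamma)$ and has $\|h_1\|_0\le\frac12$. Repeating with $h_1$, after normalization, produces a geometrically convergent series of masses on the finite set $\{x\in\Gamma:|x|\le2R\}$. Its sum satisfies (4.6) with $R_1=2R$.

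*Step 4: positivity.* Let $g_0>0$ be the minimum of $g$ on $|x|\le R_1$. Restrict $g_\Gamma$ to a ball of radius $R_2\ge R_1$. By Lemma 2 and (4.1), the moments of this restriction have $\|\cdot\|_1$-norm at most $C\exp(-R_2^{1/3})$.

Sweep these moments inward by Step 1, which adds only nonnegative mass, and cancel the remainder by (4.6). For a sufficiently large constant $R_2$, the last correction has total variation at most $g_0/2$. After multiplying by $2/g_0$, we obtain a finite balanced mass $\gamma\ge0$ on $\Gamma$ with

$$\gamma(x)\ge1\quad(x\in\Gamma,\ |x|\le R_1),\qquad \operatorname{rad}\gamma\le C,\qquad\|\gamma\|_0\le C .$$

Finally, given $\nu$, take $\mu_1$ from Step 1 and write $\partial(\nu+\mu_1)=\partial\zeta$ as in (4.6). The mass $\mu=\mu_1-\zeta+\|\zeta\|_0\,\gamma$ is nonnegative and has all the required properties. Q.E.D.

We can now produce the finite substitute for a Gaussian distribution.

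**Proposition 4.** Let $P$ be of algebraic type and let $Q$ be a real symmetric positive definite matrix of order $d$. There are points $x_1,\dots,x_n\in\mathbb R^d$, not necessarily distinct, and weights $\mu_\alpha>0$ such that

$$\sum_{\alpha:\,x_\alpha\in\ell}\mu_\alpha\,x_\alpha^TQv=0 \tag{4.7}$$

for every column $v$ of $P$ and every line $\ell$ parallel to $v$, and

$$\sum_\alpha\mu_\alpha x_\alpha x_\alpha^T=Q^{-1}. \tag{4.8}$$

If $P$ is rational, the points can be taken integral. If $Q$ is rational as well, the weights can be taken equal.

*Proof.* Conditions (4.7) and (4.8) are invariant under column scalings, and under changes of coordinates with the corresponding change of $Q$. We may therefore assume that the entries of $P$ lie in a number field $K\subset\mathbb R$. Let $V_0$ consist of the columns of $P$, the coordinate vectors, and the sum of the coordinate vectors.

The algebra $K\otimes_{\mathbb Q}\mathbb R$ splits as $\mathbb R\oplus K'$, the first factor corresponding to the given embedding of $K$. Accordingly,

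$$E=K^d\otimes_{\mathbb Q}\mathbb R=\mathbb R^d\oplus E'.$$

Make this sum orthogonal, using $Q$ on the first summand and any inner product on the second. Let $\pi$ be the projection on the first summand. Let $V$ consist of the products $bv\in K^d$, where $v\in V_0$ and $b$ runs through a basis of $K$ over $\mathbb Q$. This set generates a lattice of full rank in $E$. Applying Lemma 3 to the unit mass at a nonzero lattice point gives a finite nonnegative balanced mass $\tilde\mu$ that is positive at that point.

For $v\in V_0$, the vectors $bv$ span the real subspace $W_v=\mathbb Rv\oplus K'v$. On any coset of $W_v$, the sum $\sum\tilde\mu(x)\langle x,u\rangle$ vanishes for each $u=bv$, and hence for $u=(v,0)$. The inverse image under $\pi$ of a line parallel to $v$ is a union of such cosets. Thus the image $\mu$ of $\tilde\mu$ under $\pi$ satisfies (4.7) for all $v\in V_0$. It is not concentrated at zero, because $\pi$ is injective on $K^d$.

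Let $\Sigma=\sum\mu(x)xx^T\neq0$. Summing line by line shows that $\Sigma Qv\in\mathbb Rv$ for every $v\in V_0$. A matrix having the coordinate vectors and their sum as eigenvectors is scalar. Rescaling the weights therefore gives (4.8).

If $P$ is rational, scale its columns to be integral and take $K=\mathbb Q$. The lattice is then $\mathbb Z^d$. If $Q$ is also rational, the equations (4.7) for $V_0$ have rational coefficients, so they have a positive rational solution with the same support. Repeating each point a suitable number of times makes the weights equal. Q.E.D.

## 5. THE SPATIAL REALIZATION AND THE HYBRID METHOD

Let $D=\operatorname{diag}(A_{11},\dots,A_{mm})$. Choose $0<\rho<1$ such that $A-(1-\rho)D$ is positive definite; every $\rho$ close to one qualifies. Let $B_\rho=(b_{ik})$ be the matrix of order $m$ with ones on the diagonal and $\rho$ elsewhere. It is positive definite.

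**Theorem 5.** Let $P$ be of algebraic type. There are an $m$-commodity transshipment model with slope matrices $B_\alpha=B_\rho/\mu_\alpha$, an injective linear map $J$, and nonnegative block diagonal matrices $F,H$ with $H^TF=I$, all depending only on $P$, $A$ and $\rho$, for which the following holds.

Let $r>0$, $s$ and $z^0\ge0$ range over a bounded set. Give the model the intercepts $Js$ and the costs $c$ obtained from $Hr$ by replacing its zero entries with a sufficiently large constant. Then:

(a) The equilibrium prices are $Jp(r,s)$. The matrix $F$ maps solutions of (2.1) to equilibrium flows, and $H^T$ maps equilibrium flows to solutions of (2.1).

(b) For all $z$, we have $\hat f(Fz)=f(z)$ and $\|\hat PFz\|_{\hat A}=\|Pz\|_A$.

(c) If $\{z^k\}$ is a run from $z^0$, with any $0<\bar\omega<2$, then $\{Fz^k\}$ is a run on the model with the same parameter and the same steps. If $\bar\omega\le1$, every run on the model from $Fz^0$ has the net exports $\hat PFz^k$.

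If $P$, $A$ and $\rho$ are rational, all the $B_\alpha$ can be taken equal.

*Proof.* Put $Q=\rho^{-1}(A-(1-\rho)D)$, so that $A_{ik}=b_{ik}Q_{ik}$. Take the points and weights of Proposition 4, with one region for each point. The last assertion of the theorem follows from that proposition.

For $y\in\mathbb R^d$, let $y^{(i)}$ be $y$ with all blocks except the $i$-th set to zero. Define

$$(Ly)_{\alpha i}=\mu_\alpha\,x_\alpha^TQy^{(i)},\qquad J=\hat ALA^{-1}.$$

By (4.8), $\|Ly\|_{\hat A}^2=\sum_{i,k}b_{ik}\,y_i^TQ_{ik}y_k=\|y\|_A^2$. Hence

$$L^T\hat AL=A,\qquad J^TL=I, \tag{5.1}$$

and $J$ is injective.

Let $v$ be column $j$ of $P$, belonging to block $i$. Whenever $x_\alpha-x_\beta=tv$ with $t>0$, call the arc $e=(\alpha,\beta)$ of commodity $i$ *open*, and set

$$H_{ej}=t,\qquad F_{ej}=\frac{\mu_\alpha\mu_\beta}{\mu(\ell)}\,(x_\alpha-x_\beta)^TQv>0 .$$

Here $\mu(\ell)$ is the total weight on the line through the two points. All other entries of $H$ and $F$ are zero. By our assumption on the columns of $P$, each open arc belongs to just one column.

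By (4.7), the net export of commodity $i$ from region $\alpha$ under column $j$ of $F$ is

$$\frac{\mu_\alpha}{\mu(\ell)}\sum_{\beta:\,x_\beta\in\ell}\mu_\beta(x_\alpha-x_\beta)^TQv=\mu_\alpha x_\alpha^TQv ,$$

where $\ell=x_\alpha+\mathbb Rv$. On the open arc $e$, moreover,

$$(\hat P^T\hat ALy)_e=t\sum_kb_{ik}\,v^TQy^{(k)}=t\,v^TAy .$$

These two computations say that

$$\hat PF=LP,\qquad \hat P^TJ=HP^T\ \text{ in the rows of open arcs}. \tag{5.2}$$

The matrix $H^TF$ is diagonal, and $PH^TF=J^T\hat PF=J^TLP=P$. Since $P$ has no zero column, $H^TF=I$. Part (b) now follows from (5.1) and (5.2).

For any $z$, the prices under the flow $Fz$ are

$$Js+\hat A\hat PFz=J(s+APz).$$

Therefore

$$\hat w(Fz)=Hw(z)\quad\text{on the open arcs}. \tag{5.3}$$

On the set $\{z\ge0:f(z)\le f(z^0)\}$, the vector $Pz$ is bounded, uniformly for bounded data. Choose the cost of the remaining arcs so large that $\hat w(Fz)$ is strictly positive on them throughout this set.

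If $z^*$ solves (2.1), then (5.3) and $H^TF=I$ show that $Fz^*$ is an equilibrium flow. Any other equilibrium flow $\hat z$ has the same prices and net exports, so it uses only open arcs. The vector $z=H^T\hat z\ge0$ then satisfies

$$Pz=J^T\hat P\hat z=Pz^*,\qquad w(z^*)^Tz=(Hw(z^*))^T\hat z=0 .$$

Thus $z$ solves (2.1), which proves (a).

For (c), let $z$ be the current vector of a run and $\tilde z$ the result of replacing block $i$ by the subproblem solution. Complementarity gives

$$f(z+\omega(\tilde z-z))-f(z)=-\omega\,w_i(\tilde z)^Tz_i-\tfrac12\omega(2-\omega)\|P(\tilde z-z)\|_A^2\le0$$

for $0\le\omega\le2$. Hence every such $\tilde z$ lies in the level set above. By (5.3), $F_i\tilde z_i$ solves the corresponding subproblem of the model.

Since $F,H\ge0$ and $H^TF=I$, a vector is nonnegative exactly when its image under $F$ is. The two step rules therefore agree, and $\{Fz^k\}$ is a run. If $\bar\omega\le1$, every step equals $\bar\omega$. The net exports in a subproblem are uniquely determined by those of the other commodities, so the second assertion of (c) follows by induction. Q.E.D.

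*Remark.* A network subproblem may have several solutions. For $\bar\omega>1$, a different choice among them may change the step. In that range, part (c) asserts only that the lifted sequence is one of the runs allowed by the method.

Combining Proposition 1 with Theorem 5 answers our question.

**Theorem 6.** Under the assumptions of Section 2, the pair $(P,A)$ is spatial if and only if $P$ is of algebraic type. In that case (2.2) can be achieved with a single commodity.

The last statement follows by treating all of $P$ as one block.

The proof of Theorem 5 uses the hypothesis on $P$ only through (4.7) and (4.8). Taking $m=1$ and $A=Q$, we see that the hypothesis of Proposition 4 is also necessary for its conclusion.

## 6. EXAMPLES AND CONSEQUENCES

For a small example, let $m=1$, $P=I$ and $A=\begin{pmatrix}1&a\\a&1\end{pmatrix}$ with $|a|<1$. Four regions suffice. They are the points $(\xi_1,\xi_2)\in\{-1,1\}^2$, with weights $(1-a\xi_1\xi_2)/(4(1-a^2))$. The first variable becomes a flow on the two horizontal sides of the square, and the second a flow on the two vertical sides.

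For an example of the obstruction, take $A=I$ and

$$P=\begin{pmatrix}1&0&1&1\\0&1&1&\lambda\end{pmatrix},\qquad\lambda\ne0,1 .$$

Row operations and column scalings preserve the cross ratio of the four columns. The pair is therefore spatial exactly when $\lambda$ is algebraic. It is spatial for $\lambda=\sqrt[3]2$, but not for $\lambda=\pi$. Transcendental cross ratios play a similar role in the X-ray problem for convex bodies [7].

For fixed numbers of regions and commodities, the realizable values of $\lambda$ form a semialgebraic set, by the Tarski–Seidenberg theorem. Being countable, this set is finite. Hence the size of a realization cannot be bounded in terms of the dimensions of $P$ alone.

The first consequence below shows that the network structure cannot improve a worst-case estimate of the stated form unless the estimate restricts the network.

**Corollary 7.** Fix $m$, $\rho$, $\bar\omega$, $k$ and $\gamma$. Suppose that

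$$f(z^k)-\min_{z\ge0} f\le\gamma\,\big(f(z^0)-\min_{z\ge0} f\big)$$

holds for all runs on all transshipment models whose slope matrices are positive multiples of $B_\rho$. Then it holds for all runs on all $m$-block problems (2.1) with $P$ of algebraic type and $A-(1-\rho)D$ positive definite.

*Proof.* Lift the run by Theorem 5. All three objective values are unchanged. Q.E.D.

Two further consequences do not involve trade at all. *Isotonic regression* on a finite digraph is the weighted least squares projection on the vectors satisfying $\hat p_\alpha\ge\hat p_\beta$ for all arcs $(\alpha,\beta)$.

**Corollary 8.** If $P$ is of algebraic type, the Euclidean projection on the cone $\{p:P^Tp\ge0\}$ is, up to a linear isometry, the restriction of an isotonic regression to an invariant subspace. If $P$ is rational, equal weights suffice.

*Proof.* Take $m=1$ and $A=I$, so that $Q=I$, and keep only the open arcs. By (5.1), $J$ is an isometry for the weights $\mu_\alpha$. The optimality conditions for projecting $s$ are (2.1) with $r=0$. The identities (5.2) carry them to the optimality conditions for the isotonic regression of $Js$. Q.E.D.

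**Corollary 9.** For every real symmetric positive definite $Q=(q_{jk})$, there is a finitely supported random vector $X\in\mathbb Z^d$, with mean zero and covariance a positive multiple of $Q^{-1}$, such that

$$\mathbb E[X_j\mid X_k,\ k\ne j]=-\sum_{k\ne j}\frac{q_{jk}}{q_{jj}}X_k\qquad\text{for all } j .$$

*Proof.* Apply Proposition 4 with $P=I$ and normalize the weights. The displayed identity is (4.7), and it implies $Q\,\mathbb EX=0$. Q.E.D.

Thus the conditional means of every centered nondegenerate Gaussian autoregression [1] are attained exactly on a finite state space.

## 7. CONCLUSION

For symmetric positive definite $A$ and positive costs, we have determined which instances of Pang's unified formulation are contained in finite transshipment models. The only obstruction is transcendence in $P$, and when it is absent the realization preserves the block structure and the hybrid method.

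For rational data, the regions can be found by testing the linear conditions (4.7) and (4.8), with nonnegative weights, on larger and larger boxes in $\mathbb Z^d$. Proposition 4 guarantees that this procedure stops. We have not bounded the number of regions, so the results give no polynomial reduction between the two classes. The growth of the smallest realization with the bit length of $P$ and $A$ remains open.
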